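# Equivalence Testing with Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two unknown distributions on $N$ items can be sampled, and each can be asked to choose between any two given items. How many queries are needed to decide whether the distributions are equal or $\epsilon$-far apart? Since this pair-conditional model was introduced in 2012, the answer for fixed $\epsilon$ has been known only to lie between roughly $(\log N)^{1/2}$ and $(\log N)^6$. We prove that for every sufficiently small fixed $\epsilon$ it is
$$\Theta\left(\frac{(\log N)^{2/3}(\log\log N)^{1/3}}{(\log\log\log N)^{2/3}}\right).$$
We also determine the joint dependence on $N$ and $\epsilon$, up to powers of $\log\log N$ and $\log(1/\epsilon)$. Our testers view the sample as a graph whose edges return noisy differences of hidden node values, and they work on pieces of this graph that have small diameter.

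## 1 Introduction

We study how to tell whether two populations have the same preferences over a large set of items. Each population is a distribution over the items. The tester may observe a free choice, which is a sample from the distribution. It may also offer two items and observe which is chosen, with odds equal to the ratio of their probabilities.

For example, a shop may want to know whether its customers behave in the same way in two regions. It sees their purchases, and it can show them two products side by side. Purchases alone require a number of observations polynomial in the size $N$ of the catalogue. Canonne, Ron and Servedio [6] showed that pair queries reduce this to $\tilde O((\log N)^6/\epsilon^{21})$, and that $\Omega(\sqrt{\log N/\log\log N})$ queries are necessary. To our knowledge, the exponent of $\log N$ has remained open between $1/2$ and $6$.

We close this gap. There is an absolute constant $\epsilon_0>0$ such that, for every fixed $\epsilon\le\epsilon_0$, the query complexity is
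$$\Theta\left(\frac{(\log N)^{2/3}(\log\log N)^{1/3}}{(\log\log\log N)^{2/3}}\right).\tag{1}$$
For all $N\ge2$ and $\epsilon\le\epsilon_0$, it is
$$\tilde\Theta\left(\frac{(\log N)^{2/3}}{\epsilon^{4/3}}+\frac{(\log N)^{1/2}}{\epsilon^{2}}\right),\tag{2}$$
where $\tilde\Theta$ hides only powers of $\log\log N$ and $\log(1/\epsilon)$.

Our setting resembles the graphical bandit model of Di Castro, Gentile and Mannor [10]. There, node values are hidden and an edge returns a noisy difference of the values at its ends. Nonadjacent nodes are compared by composing edges along a path, so the sample bounds grow with the diameter.

In our problem the nodes are sampled items, and the value of a node is the relative discrepancy between its two probabilities. Offering one pair to both populations is an edge pull. An edge is useful only when its ends have similar probabilities, so the graph resembles a long line, possibly with breaks. We therefore cut it into stars. Pulling a few edges certifies that the values inside the stars are nearly constant on average, because any two members are joined through the root. The samples in a star can then be pooled as if they were copies of one item.

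**Related work.** With samples alone, equivalence testing was studied by Batu et al. [4] and Valiant [17]. Chan et al. [9] found its complexity to be $\Theta(N^{2/3}\epsilon^{-4/3}+N^{1/2}\epsilon^{-2})$. Conditional sampling was introduced in [6, 8]. When arbitrary sets can be queried, the complexity for fixed $\epsilon$ is $\tilde\Theta(\log\log N)$ [12, 1, 7], and it is $\tilde\Theta(\log N)$ for nonadaptive testers [14]. These testers condition on large sets, which pair queries do not allow.

The closest work is [6], whose tester compares neighborhoods of reference points, and that of Narayanan [15]. The latter shows that $\tilde\Theta(\sqrt{\log N}/\epsilon^2)$ queries test identity to a *known* distribution in the pair model. Pote and Meel [16] use pair queries to test samplers against a distribution whose probabilities can be evaluated. Both papers bucket items by probability and test across and within buckets, and we keep that division. In our setting, however, the buckets must be discovered by comparisons. The exact order (1) comes from accounting for this cost. Our lower bound also shows that equivalence is polynomially harder than identity in the pair model.

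Several other ingredients are borrowed. Our sign statistic is that of [9], and our edge test uses Levin's work investment strategy [13]. Quicksort with inconsistent comparisons was analyzed in [3, 2]. The lower bounds use buckets of geometrically growing size as in [6, 15], and heavy decoys as in [4, 17, 11]. Lemma 5 is a randomized form of a classical adversary argument for comparisons [5].

**Content of the paper.** Section 2 defines the model and two basic tests. Section 3 builds a tester from stars and proves (2). Section 4 obtains the upper bound in (1) by inspecting a short piece of the line. Section 5 proves the matching lower bound, and Section 6 lists open questions.

## 2 Model and Preliminaries

This section states the testing problem, recasts it as a problem on a graph, and analyzes the two tests that both algorithms use. Logarithms are natural unless a base is shown.

### 2.1 The Equivalence Testing Problem

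Let $P$ and $Q$ be unknown distributions on $\{1,\dots,N\}$. A *query* is a sample from $P$, a sample from $Q$, or a *duel* between two items $x,y$ under one of the distributions. Item $x$ wins a $P$-duel or a $Q$-duel with probability
$$\alpha_{xy}=\frac{P(x)}{P(x)+P(y)}\qquad\text{or}\qquad\beta_{xy}=\frac{Q(x)}{Q(x)+Q(y)},$$
respectively. Queries may be chosen adaptively, and each uses fresh randomness.

We take $0/0=1/2$. An oracle that instead reports a failure on pairs of mass zero gives the same results. Our testers never query such a pair when $P=Q$, so a failure can be read as a rejection.

**Definition 1.** An *$\epsilon$-tester* accepts with probability at least $2/3$ if $P=Q$, and rejects with probability at least $2/3$ if $d_{\rm TV}(P,Q)\ge\epsilon$. Its query complexity is the largest number of queries it makes.

### 2.2 The Comparison Graph

Let $M=(P+Q)/2$. For an item with $M(x)>0$, define its *value* and its *height* by
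$$a(x)=\frac{P(x)-Q(x)}{P(x)+Q(x)}\in[-1,1],\qquad \theta(x)=\log P(x)\in[-\infty,0].$$
To draw a *node*, toss a fair sign $s$, and sample an item from $P$ if $s=+1$ and from $Q$ if $s=-1$. The item has law $M$. Given the items $x_1,\dots,x_n$, the signs are independent with means $a_i=a(x_i)$. All our graphs are built without looking at the signs, so this remains true given the graph.

To *pull* the edge $(x,y)$, run one duel under each distribution and return
$$E^{xy}=\mathbf 1\{x\text{ wins under }P\}-\mathbf 1\{x\text{ wins under }Q\}\in\{-1,0,1\}.$$
Its mean is $g_{xy}=\alpha_{xy}-\beta_{xy}$. The *strength* of the edge is $\kappa_{xy}=\alpha_{xy}(1-\alpha_{xy})$. For finite heights, $\kappa_{xy}\ge e^{-|\theta(x)-\theta(y)|}/4$. A strong edge reveals the difference of the values at its ends.

**Lemma 1.** $\kappa_{xy}\,|a(x)-a(y)|\le3|g_{xy}|$.

*Proof.* If the pair has mass zero under $P$ or $Q$, then $a(x)=a(y)$. Otherwise,
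$$g_{xy}=\frac{2M(x)M(y)\,(a(x)-a(y))}{(P(x)+P(y))(Q(x)+Q(y))}.$$
The denominator is at most $(M(x)+M(y))^2$. The number $z=M(x)/(M(x)+M(y))$ lies between $\alpha_{xy}$ and $\beta_{xy}$, so $z(1-z)\ge\kappa_{xy}-|g_{xy}|$. Therefore
$$|g_{xy}|\ge2z(1-z)|a(x)-a(y)|\ge2\kappa_{xy}|a(x)-a(y)|-4|g_{xy}|.\qquad\square$$

Throughout, let $L=\log(2N/\epsilon)$ and $U_0=\{x:\theta(x)\ge-L\}$. The items outside $U_0$ have total $P$-mass at most $\epsilon/2$. Since $d_{\rm TV}(P,Q)=\sum_x(P(x)-Q(x))_+$,
$$d_{\rm TV}(P,Q)\ge\epsilon\quad\Longrightarrow\quad\sum_{x\in U_0}M(x)|a(x)|\ge\epsilon/4.\tag{3}$$

### 2.3 The Edge Test and the Sign Test

**Lemma 2 (edge test).** Let $v,\eta\in(0,1/2]$. Given a list of edges, a test making $O_\eta(v^{-1}\log^3(1/v))$ queries has the following guarantees, each with probability at least $1-\eta$. It accepts if every edge has mean zero. It rejects if the average of $g_{xy}^2$ over the list is at least $v$.

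*Proof.* Accept an empty list. Otherwise let $J=\lceil\log_2(2/v)\rceil$. For each $j=1,\dots,J$, choose $\lceil4J2^{-j}v^{-1}\log(2/\eta)\rceil$ edges independently and uniformly. Pull each $O(2^j\log(1/(v\eta)))$ times, and reject if an empirical mean exceeds $2^{-j/2}/2$ in absolute value. By Hoeffding's inequality, with probability $1-\eta/2$ all the estimates are accurate to their respective thresholds. This gives the first guarantee and the query bound.

For the second, edges with $g_{xy}^2\le2^{-J}$ contribute at most $v/2$ to the average. So for some $j$, a fraction at least $v2^j/(4J)$ of the edges have $2^{-j}<g_{xy}^2\le2^{1-j}$. One of them is chosen at stage $j$ with probability at least $1-\eta/2$. $\square$

Now suppose that some of the nodes are arranged in $t$ disjoint stars $G$, each with at least two nodes and a root $r(G)$. Define
$$Z=\sum_G\frac1{|G|}\sum_{\substack{i,j\in G\\i\ne j}}s_is_j,\qquad S=\sum_G\sum_{i\in G}a_i^2,\qquad H=\sum_G\sum_{i\in G}(a_i-a_{r(G)})^2.$$
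The *sign test* with threshold $\tau$ rejects if $Z>\tau$. It makes no queries. It uses all pairs within a star, while $H$ involves only the edges to the root.

**Lemma 3 (sign test).** Condition on the items and the stars. If $P=Q$, the test rejects with probability at most $2t/\tau^2$. If $S\ge8\tau$ and $H\le\tau$, it accepts with probability at most $8/\tau+t/(2\tau^2)$.

*Proof.* Consider a star with $n\ge2$ nodes, root $r$ and average value $\bar a$. Its term in $Z$ has mean
$$\Big(1-\frac1n\Big)\sum_i a_i^2-\sum_i(a_i-\bar a)^2\ \ge\ \frac12\sum_i a_i^2-\sum_i(a_i-a_r)^2.$$
With $\xi_i=s_i-a_i$, its centered part is
$$\frac2n\sum_i\xi_i\sum_{j\ne i}a_j+\frac2n\sum_{i<j}\xi_i\xi_j.$$
These two sums are uncorrelated, with variances at most $4\sum_i a_i^2$ and $2$. Hence $\mathbb EZ\ge S/2-H$ and $\operatorname{Var}Z\le4S+2t$.

If $P=Q$, then $\mathbb EZ=S=0$. In the second case, $\mathbb EZ-\tau\ge S/4$. Chebyshev's inequality gives both claims. $\square$

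## 3 Star topology and query complexity

Our first tester attaches each node to a root of similar height. If there is no such root, the node becomes one. Algorithm 1 has a single parameter $m$, and uses
$$t_0=\min\{m,\ 1+\log(100mN)\},\qquad\tau=100\sqrt{t_0}.$$

> **Algorithm 1: The star tester**
>
> **Input:** an integer $m$.
>
> 1. Draw $n\sim\mathrm{Poisson}(m)$. If $n>2m$, accept. Otherwise draw $n$ nodes.
> 2. Keep a sorted list of roots, initially empty, and locate each node $x$ in it by binary search. To compare $x$ with a root $z$, estimate $\alpha_{xz}$ from $O(\log m)$ duels. Move up if the estimate exceeds $0.8$, and down if it is below $0.2$. Otherwise attach $x$ to $z$ and stop. If $x$ is never attached, insert it as a root.
> 3. Discard stars with one node. If more than $t_0$ stars remain, reject.
> 4. Run the edge test on the star edges, with $v=\tau/(1200m)$ and $\eta=0.01$. Run the sign test with threshold $\tau$.
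>
> **Output:** reject if either test rejects, and accept otherwise.

We state the guarantee for a general set of items, since Section 4 needs it in that form.

**Proposition 1.** For $m$ above an absolute constant, Algorithm 1 makes $O(m\log^3m)$ queries, and accepts with probability at least $0.9$ if $P=Q$.

Suppose that the heights of a set $U$ are covered by $K$ intervals of length one, and that $\sum_{x\in U}M(x)|a(x)|\ge\gamma>0$. Put $J=\lceil\log_2(2/\gamma)\rceil$. The algorithm rejects with probability at least $0.9$ if
$$\Big(\frac\gamma{4J}\Big)^2\min\Big\{m,\frac{m^2}K\Big\}\ge48\tau.\tag{4}$$
Consequently, for $\epsilon\le1/2$ there is an $\epsilon$-tester with query complexity
$$O\Big(\big(L^{2/3}\epsilon^{-4/3}+L^{1/2}\epsilon^{-2}\big)\log^5(L/\epsilon)\Big).$$

*Proof.* Step 2 makes $O(m\log^2m)$ queries, and Step 4 makes $O(m\log^3m)$. With probability at least $0.98$, we have $n\le2m$ and all estimates in Step 2 are accurate to $0.05$. Work on this event.

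Every star edge then has strength at least $1/8$. A new root has been compared with its neighbors in the list, and the higher node of each such pair wins with probability more than $3/4$. Thus the heights of distinct roots differ by more than $\log3>1$.

Suppose $P=Q$. With probability at least $0.99$, every node has probability at least $1/(100mN)$, and then Step 3 does not reject. Lemmas 2 and 3 complete this case.

Now suppose that (4) holds. We first bound $S$ from below. Items with $|a|\le2^{-J}$ contribute at most $\gamma/2$ to the sum over $U$. Hence there is $u\in\{2^{-1},\dots,2^{-J}\}$ such that
$$W=\{x\in U:u<|a(x)|\le2u\}\quad\text{satisfies}\quad M(W)\ge\frac{\gamma}{4uJ}.$$
Note that $u\ge\gamma/4$. Assign each item of $W$ to one covering interval $I$, and let $X_I$ count the nodes whose items are assigned to $I$. These counts are independent Poisson variables. At most one node in each interval is a root, so
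$$S\ge u^2Y,\qquad Y=\sum_I(X_I-1)_+.$$

For $X\sim\mathrm{Poisson}(\lambda)$, the mean of $(X-1)_+$ is $\phi(\lambda)=\lambda-1+e^{-\lambda}$. This function is convex and at least $\min\{\lambda,\lambda^2\}/3$. The Poisson Poincaré inequality, $\operatorname{Var}f(X)\le\lambda\,\mathbb E(f(X+1)-f(X))^2$, bounds the variance of $(X-1)_+$ by $\lambda(1-e^{-\lambda})\le3\phi(\lambda)$. Thus $\operatorname{Var}Y\le3\mathbb EY$. Jensen's inequality and (4) give
$$u^2\,\mathbb EY\ge u^2K\phi\Big(\frac{mM(W)}K\Big)\ge\frac13\Big(\frac\gamma{4J}\Big)^2\min\Big\{m,\frac{m^2}K\Big\}\ge16\tau.$$
So $S\ge8\tau$, except with probability at most $12/\mathbb EY\le0.01$.

We may assume that Step 3 does not reject. If the average of $g_{xy}^2$ over the star edges is at least $v$, the edge test rejects with probability at least $0.99$. Otherwise Lemma 1 gives $H\le24^2\cdot2mv\le\tau$, and the sign test rejects with probability at least $0.95$.

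For the last claim, use (3) with $U=U_0$, $K=\lceil L\rceil$ and $\gamma=\epsilon/4$. Take
$$m=\Big\lceil C\big(L^{2/3}(J/\epsilon)^{4/3}+L^{1/2}(J/\epsilon)^2\big)\Big\rceil.$$
Since $\tau\le100\sqrt m$ and $\tau=O(\sqrt{L+\log C})$, condition (4) holds for a large absolute constant $C$. $\square$

A reduction shows that little can be saved. We use the following result of [9]: for $k\ge2$ and $\epsilon$ below an absolute constant, testing equivalence on $k$ items from samples alone requires $\Omega(k^{2/3}\epsilon^{-4/3}+k^{1/2}\epsilon^{-2})$ samples.

**Proposition 2.** For $N\ge2$ and $\epsilon\le\epsilon_0$, every $\epsilon$-tester has query complexity
$$\Omega\Big(\big(L^{2/3}\epsilon^{-4/3}+L^{1/2}\epsilon^{-2}\big)\big/\log^{2/3}(L/\epsilon)\Big).$$

*Proof.* Let the tester make $q$ queries. We may assume $q\le L/\epsilon^2$. Put $R=\lceil200L^2/\epsilon^2\rceil$ and $k=\lfloor\log N/\log R\rfloor$, so that $L=O((k+1)\log(L/\epsilon))$.

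If $k<2$, it is enough to show $q=\Omega(\epsilon^{-2})$. This holds already for distributions supported on two items, where each query reveals at most one sample.

Otherwise, choose disjoint buckets of sizes $1,R,\dots,R^{k-1}$. Map a distribution $p$ on $k$ items to the distribution that spreads mass $(p_i+1/k)/2$ uniformly over bucket $i$. This map halves total variation distances, and a sample from the image can be produced from one sample of $p$.

A duel inside a bucket is a fair coin. A duel between buckets is won by the item of the smaller bucket, except with probability at most $2k/R$. So all duels can be simulated without knowing $p$, with total error at most $2kq/R\le0.01$. A constant number of repetitions gives a $2\epsilon$-tester on $k$ items that uses $O(q)$ samples, and the cited bound applies. $\square$

Propositions 1 and 2 prove (2).

## 4 Linear topology and its query complexity

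In this section and the next, $\epsilon$ is fixed and $N\to\infty$. Write
$$\ell=\log L,\qquad T=\frac{L^{2/3}\ell^{1/3}}{(\log\ell)^{2/3}}.$$
Then $T$ has the order displayed in (1).

Drawing a node costs one query, while finding its place on the line costs about $\ell$. We balance these costs by sorting only a $1/\ell$ fraction of the nodes. We can then afford about $\ell$ duels for each pair of neighbors, which suffices to recognize heights within about $\log\ell$ of each other. This leaves about $L/\log\ell$ distinguishable heights, and explains the triple logarithm.

To order the nodes, assign to each pair the outcome of one $P$-duel, run only when needed. Apply Quicksort with uniformly random pivots, placing nodes that lose to the pivot before it and the others after it.

**Lemma 4.** Consider this order on $n$ nodes.

(a) For any duel outcomes, the nodes in $w\ge2$ given consecutive positions can be found, in order, with $O(n+w\log w)$ expected duels.

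(b) With probability at least $1-n^2L^{-2}$, whenever $x$ precedes $y$ we have $\theta(x)\le\theta(y)+4\ell$.

*Proof.* In a tournament, at most $2s+1$ players have at most $s$ wins, as one sees by counting the games among them. So in a subarray of size $n'\ge12$, a random pivot leaves both parts smaller than $7n'/8$ with probability at least $1/3$.

Recurse only into subarrays that meet the given positions. The subarrays containing the first or last position have expected total size $O(n)$. Every other visited subarray lies within the given positions, and each of the $w$ nodes there belongs to $O(\log w)$ of these in expectation. This proves (a).

A node beats one that is more than $2\ell$ higher with probability at most $L^{-2}$. Suppose this happens for no pair. When $x$ and $y$ are separated, either one of them is the pivot, or $x$ loses to the pivot and $y$ beats it. Both cases give (b). $\square$

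Algorithm 2 uses constants $A$, $C_1$ and $\eta$, to be chosen in terms of $\epsilon$, and
$$m=\lceil AT\rceil,\qquad w=\lceil m/\ell\rceil,\qquad\tau=C_1\sqrt w.$$

> **Algorithm 2: The line tester**
>
> 1. Draw $n\sim\mathrm{Poisson}(m)$. If $n>2m$, accept. Otherwise draw $n$ nodes.
> 2. Choose $u$ uniformly from $\{-2w+1,\dots,2m\}$. Use Lemma 4 to find the pairs of nodes in positions $(u+2j,\,u+2j+1)$, for $0\le j<w$, omitting pairs not contained in $\{1,\dots,n\}$. Call these pairs *candidates*.
> 3. Run the edge test on the candidates, with $v=\tau/(w\ell^2)$ and error $\eta$.
> 4. For each candidate $(x,y)$, run $\lceil\ell\rceil$ series of four $P$-duels. Keep the pair if, in some series, the winners are $x,x,y,y$.
> 5. Run the sign test with threshold $\tau$, treating each kept pair as a star.
>
> **Output:** reject if either test rejects, and accept otherwise.

**Proposition 3.** For every fixed $\epsilon\in(0,1)$, there is an $\epsilon$-tester with query complexity $O(T)$.

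*Proof.* The tester runs Algorithm 1 once with parameter $\lceil L^{0.62}\rceil$, and Algorithm 2 a constant number of times. It rejects if any run rejects.

Algorithm 1 costs $o(T)$ queries. In Algorithm 2, Step 2 costs $O(m+w\log w)=O(m)$ in expectation, Step 3 costs $m^{1/2+o(1)}$, and Step 4 costs $O(w\ell)=O(m)$. Stopping at ten times the bound on the expected cost adds at most $0.1$ to the error. It therefore suffices to show that the error without stopping is at most $0.2$.

Suppose $d_{\rm TV}(P,Q)\ge\epsilon$.

*Crowded items.* Call $x\in U_0$ *crowded* if the items with heights within $10\ell$ of $\theta(x)$ have $M$-mass greater than $L^{-0.8}$. A set of crowded items whose heights are more than $20\ell$ apart has at most $L^{0.8}$ members. So $O(\ell L^{0.8})\le L^{0.9}$ unit intervals cover all crowded heights.

If the crowded items contribute at least $\epsilon/8$ to (3), then Algorithm 1 rejects with probability at least $0.9$. Indeed, the left side of (4) is $\Omega(L^{0.34})$ and the right side is $O(L^{0.31})$. We may therefore assume that
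$$W=\{x\in U_0: x\text{ is not crowded},\ |a(x)|\ge\epsilon/16\}$$
has $M(W)\ge\epsilon/16$. We show that one run of Algorithm 2 now rejects with probability $\Omega(\epsilon)$.

*Many isolated pairs.* Put $\delta=(\log\ell)/4$, and divide $[-L,0]$ into $K=\lceil L/\delta\rceil$ intervals of length at most $\delta$. For the analysis, attach an independent uniform mark to each node, so that the mass of an item can be divided arbitrarily.

Within each interval, cut from $W$ as many disjoint *cells* of mass $\nu=\epsilon/(32K)$ as possible. The total leftover mass is at most $\epsilon/32$, so there are at least $K$ cells. List them in the order of their intervals, and form $B=\lceil\ell\rceil$ consecutive *batches* of $\lfloor K/B\rfloor$ cells each. Ignore the other cells.

A cell is *doubled* if it contains exactly two nodes. It is *clean* if, in addition, no other node has height within $5\ell$ of the cell's interval. Since $m\nu\to0$, the expected number of doubled cells in a batch is
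$$\mu=\lfloor K/B\rfloor e^{-m\nu}\frac{(m\nu)^2}2=\Theta\Big(\frac{\epsilon^2m^2}{K\ell}\Big)=L^{1/3+o(1)}.$$
Items of $W$ are not crowded, so a doubled cell fails to be clean with probability at most $mL^{-0.8}=o(1)$. By Chernoff's and Markov's inequalities, the following all hold with probability $1-o(1)$:

- $n\le2m$, and the conclusion of Lemma 4(b) holds.
- Every batch has at most $2\mu$ doubled cells and at least $\epsilon m/(64\ell)$ nodes.
- At least $B\mu/4$ cells are clean.

*Enough of these pairs are candidates.* Fix such an outcome. By Lemma 4(b), the two nodes of a clean cell are adjacent in the order. Let $X$ count the clean cells whose pairs are candidates. Each adjacent pair is a candidate with probability $w/(2m+2w)\ge1/(3\ell)$, so $\mathbb EX\ge\mu/12$.

Suppose that two clean candidates belong to different batches. By cleanliness and Lemma 4(b), every node of an intermediate batch is placed between them. The candidates span at most $2w\le4m/\ell$ positions, so the clean candidates come from at most $2+256/\epsilon$ batches. Hence $X\le516\mu/\epsilon$ for every $u$. Together with the bound on its mean, this gives
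$$\Pr(X\ge\mu/24)\ge\epsilon/13000.$$

*One of the tests rejects.* Fix $u$ with $X\ge\mu/24$. If the average of $g_{xy}^2$ over the candidates is at least $v$, the edge test rejects with probability at least $1-\eta$.

Otherwise $\sum g_{xy}^2\le\tau/\ell^2$. A candidate is kept with probability $1-(1-\kappa_{xy}^2)^{\lceil\ell\rceil}\le\lceil\ell\rceil\kappa_{xy}^2$. By Lemma 1,
$$\mathbb EH\le9\lceil\ell\rceil\sum g_{xy}^2=o(\tau).$$
A clean candidate has $\kappa_{xy}^2\ge e^{-2\delta}/16=\ell^{-1/2}/16$, so it is kept with probability $1-o(1)$. Thus, with probability $1-o(1)$, we have $H\le\tau$ and at least half of the clean candidates are kept. In that case $S\ge(\mu/24)(\epsilon/16)^2$.

Since $T^{3/2}=\Theta(K\sqrt\ell)$, it follows that
$$\frac S\tau=\Omega\Big(\frac{\epsilon^4m^{3/2}}{C_1K\sqrt\ell}\Big)=\Omega\Big(\frac{\epsilon^4A^{3/2}}{C_1}\Big).$$
For $A$ large enough this is at least $8$, and Lemma 3 applies with $t\le w$. So, if $\eta\le1/4$ and $C_1\ge2$, one run rejects with probability at least $c\epsilon$, where $c>0$ is absolute.

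*Choice of constants.* Use $\lceil3/(c\epsilon)\rceil$ runs, so that all of them accept with probability at most $e^{-3}$. When $P=Q$, each run rejects with probability at most $\eta+2/C_1^2$. Choose $\eta$ and $C_1$ to make the sum of these probabilities at most $0.1$, and then choose $A$. Including the error of Algorithm 1, the total error is at most $0.2$. $\square$

## 5 A Matching Lower Bound

The hard instance makes the tester pay all three costs met above. It must find pairs of samples that lie close together, it must duel them to learn how close they are, and most of the pairs it finds are decoys.

Fix $\epsilon\le1/16$, and consider a tester making at most $q=\lfloor c_0T\rfloor$ queries, for a small constant $c_0$. Put $d=\lceil\ell\rceil$ and $b=\lceil3\log_2\ell\rceil$. Let $k$ be the largest power of $4$ with $8dk\le(\log_2N)/4$. Then $k=\Theta(L/\ell)$ and $q=k^{2/3+o(1)}$. Finally, put
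$$\lambda=2q/k=k^{-1/3+o(1)},\qquad\rho=\lceil1/\lambda\rceil.$$

**The instance.** There are $k$ *blocks*, each made of two *halves* with $d$ *levels* each. The levels of half $\sigma\in\{0,1\}$ of block $j\in\{0,\dots,k-1\}$ are the integers
$$e=8dj+4d\sigma+i,\qquad1\le i\le d.$$
Level $e$ contains $c_e\lceil L^2\rceil2^e$ items, each with $P$-probability proportional to $2^{-e}$. Its mass is therefore proportional to $c_e$. The coefficients $c_e$ depend on the type of the block, and the types are drawn independently:

| Type | Probability | Coefficients $c_e$ |
|---|---|---|
| light | $1-1/\rho$ | $b$ on all $2d$ levels |
| wide | $1/(2\rho)$ | $\rho b$ on all $2d$ levels |
| narrow | $1/(2\rho)$ | $\rho d$ on the first $2b$ levels, zero on the rest |

For large $N$ we have $2b\le d$. Wide and narrow blocks are called *heavy*, and each has $\rho$ times the mass of a light block. The support has at most $\sqrt N$ items, and we place it in $\{1,\dots,N\}$ by a uniformly random injection.

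Under hypothesis $\mathcal H_0$, we set $Q=P$. Under $\mathcal H_1$, we choose one half of each light block, independently and uniformly. We obtain $Q$ by multiplying the probabilities in that half by $3/2$, and those in the other half by $1/2$. Block masses are the same under $P$ and $Q$.

Divide the blocks into $\sqrt k$ consecutive groups of $\sqrt k$ blocks. Call the types *balanced* if every group has at most $2\sqrt k/\rho$ heavy blocks. By Chernoff's inequality, this fails with probability at most $\exp(-k^{1/6-o(1)})$. For balanced types, each group has between one and three times the mass of $\sqrt k$ light blocks. In particular, the light blocks have total mass at least $1/4$, so $d_{\rm TV}(P,Q)\ge1/16$ under $\mathcal H_1$.

**An idealized game.** Under either hypothesis, each of the following events has probability $o(1)$.

- An item is sampled twice. Every item has probability at most $L^{-2}$, so this has probability at most $q^2/L^2$.
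- The tester names a support item that it has not received as a sample. By the random injection, this has probability $O(q/\sqrt N)$.
- A duel between different halves is won by the item with the larger level. Such levels differ by more than $3d$, so this has probability at most $3q\,2^{-3d}$.

Names of new samples are uniform among unused names, and duels involving items of mass zero can be simulated without information. Up to $o(1)$ in total variation, the tester therefore plays the following game. It draws anonymous samples and duels them. Between different halves, the smaller level always wins. Within a half, level $e$ beats level $e'$ with probability $1/(1+2^{e-e'})$, under both $P$ and $Q$. We work with this game from now on.

**Lemma 5.** Under $\mathcal H_0$, the expected number of samples that are ever dueled against another sample of the same block is $O(q/\ell)$.

*Proof.* Unbalanced types contribute $o(1)$ to the expectation, so fix balanced types. The samples are now independent with law $P$. Write the index of a sample's group with $h=(\log_2k)/2$ bits, most significant first. Given any shorter prefix, each value of the next bit has probability at least $1/6$.

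An observer keeps a known prefix for each sample, initially empty. Before a duel, the observer repeatedly extends the shorter of the two prefixes by one bit, choosing either on a tie. This stops when the prefixes disagree or both have length $h$. If they disagree, they determine the result of the duel. Otherwise the observer reads both levels in full.

The tester's answers depend only on what the observer has read and on independent coins. So a sample not yet read in full has the law $P$ conditioned on its known prefix. Extending a strictly shorter prefix therefore creates a disagreement with probability at least $1/6$. Every extension on a tie is followed by an extension of this kind. Hence a duel causes at most $12$ extensions in expectation.

A sample that is dueled within its block has been extended $h$ times. The expected number of such samples is at most $12q/h=O(q/\ell)$. $\square$

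**Proposition 4.** For every fixed $\epsilon\le1/16$, every $\epsilon$-tester has query complexity $\Omega(T)$.

*Proof.* We define a record of the game that determines the tester's output, and bound the Kullback–Leibler divergence between its laws under $\mathcal H_0$ and $\mathcal H_1$.

*Poisson lists.* Prepare a list of $P$-samples and a list of $Q$-samples in advance. Each list receives $\mathrm{Poisson}(\lambda)$ samples from each light block and $\mathrm{Poisson}(\rho\lambda)$ from each heavy block, and is then shuffled. Given the instance and its own length, a list consists of independent samples from the right distribution. Its length is Poisson with mean at least $2q$, so it runs out with probability $o(1)$. We stop the game if this happens, which preserves Lemma 5.

The sequences of block indices in the two lists have the same law under both hypotheses. Given these sequences, the blocks are independent under each hypothesis. Let $\pi_c$ be the conditional probability that a block with $c$ samples in total is light. Since $\rho\lambda\le2$, Bayes' rule gives
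$$\pi_c\le e^{2\rho\lambda}\rho^{1-c}\le e^4\rho^{1-c}.\tag{5}$$
The wide and narrow types remain equally likely. For $c\ge2$ and large $N$, each has conditional probability at least $1/4$.

*The record.* It starts with the tester's random seed, the block indices of both lists, and the levels of all samples in blocks with $c\ge3$. The level of a sample that is alone in its block never affects a duel.

For a block with $c=2$, order its two samples by their places in the lists. Let the *gap* $\Delta$ be the difference of their levels if they are in the same half. Otherwise let $\Delta=\pm\infty$, with the sign of that difference. We add gaps to the record in two stages.

- When the two samples are first dueled, make a *coarse disclosure*: record $\Delta$ if $|\Delta|\le b$, and otherwise only whether $\Delta>b$ or $\Delta<-b$.
- At each duel of a pair with $|\Delta|>b$, toss a coin with success probability $2^{-b}$. On failure, the smaller level wins. On success, make a *fine disclosure* of $\Delta$, and let the larger level win with probability $2^b/(1+2^{|\Delta|})$.

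This reproduces the duel probabilities exactly. All coin tosses and answers are recorded too. Given the disclosures, they have the same conditional law under both hypotheses, so they add no divergence.

*Blocks with at least three samples.* Let $\omega$ be the law of the $c$ levels in a wide block. A light block gives $\omega$ under $\mathcal H_0$, and a law $\omega'\le(3/2)^c\omega$ under $\mathcal H_1$. The two conditional laws thus differ pointwise by at most $\pi_c(3/2)^c\omega$, and both are at least $\omega/4$. Bounding the divergence by the $\chi^2$-divergence and using (5), such a block contributes at most
$$4\pi_c^2(9/4)^c=O(\lambda^4).$$
The lists have expected total length at most $8q$. So these blocks contribute $O(q\lambda^4)=k^{-2/3+o(1)}$ in all.

*Blocks with two samples.* Now let $\omega$ be the law of the gap in a wide block. It is symmetric, gives mass $1/4$ to each of $\pm\infty$, and gives mass at most $1/d$ to each finite value. In a narrow block, every gap in $\{-b,\dots,b\}$ has probability at least $1/(4b)$.

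In a light block the gap has law $\omega$, except when $\mathcal H_1$ holds and both samples come from $Q$. In that case they share a half with probability $5/8$, so $\omega$ is multiplied by $5/4$ on finite gaps and by $3/4$ on infinite ones. The conditional laws $\nu_0,\nu_1$ of the gap under the two hypotheses are therefore symmetric, and satisfy
$$|\nu_0-\nu_1|\le\frac{\pi_2\,\omega}4,\qquad\nu_1\ge\frac\omega4,\qquad\nu_1(j)\ge\frac1{16b}\quad\text{for }|j|\le b.\tag{6}$$

Consider a coarse disclosure. The probability of each of the $2b+1$ small gaps changes by at most $\pi_2/d$ between the hypotheses. By symmetry, the probability of each of the other two outcomes changes by at most $(2b+1)\pi_2/d$. Each of those two has probability at least $1/16$. The $\chi^2$-divergence of a coarse disclosure is thus
$$O(\pi_2^2b^2/d^2).$$
By (6), $\nu_0/\nu_1=1+O(\pi_2)$ pointwise. This remains true after conditioning on the coarse outcome, so a fine disclosure has divergence $O(\pi_2^2)$.

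*The total.* The choice of the next disclosure depends only on the record so far, and the blocks are independent. So these bounds also hold conditionally on the record, and the chain rule applies.

Under $\mathcal H_0$, the expected number of coarse disclosures is $O(q/\ell)$, by Lemma 5. The expected number of fine disclosures is at most $q2^{-b}\le q/\ell^3$. Since $\pi_2=O(q/k)$, the total divergence is
$$o(1)+O\left(\frac{q^2}{k^2}\Big(\frac{b^2}{d^2}\cdot\frac q\ell+\frac q{\ell^3}\Big)\right)=o(1)+O\left(\frac{q^3\log^2\ell}{L^2\ell}\right)=o(1)+O(c_0^3).$$
By Pinsker's inequality, for small $c_0$ the acceptance probabilities under the two hypotheses differ by less than $1/4$. For an $\epsilon$-tester they differ by at least $1/3-o(1)$. $\square$

Propositions 3 and 4 prove (1).

## 6 Discussion

Pair queries reduce equivalence testing on $N$ items to ordinary equivalence testing on about $\log N$ items. The reduction never estimates the discrepancy of an individual item. It checks differences across the edges of small stars, and leaves the rest to the signs of the samples. For fixed $\epsilon$, the cost of finding the stars accounts for the iterated logarithms in (1).

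Three questions remain. First, when $\epsilon$ tends to zero, our bounds match only up to powers of $\log\log N$ and $\log(1/\epsilon)$. Algorithm 2 inspects a single stretch of the line, which is wasteful when the discrepancy lies on a set of small mass. Second, both testers use several rounds of adaptivity, and we do not know the complexity with a bounded number of rounds. Third, queries to sets of size at most $s$ interpolate between our bound and the $\tilde\Theta(\log\log N)$ bound for arbitrary sets. The dependence on $s$ is not addressed here.

## References

1. J. Acharya, C. L. Canonne, G. Kamath. A chasm between identity and equivalence testing with conditional queries. *Theory of Computing*, 2018. arXiv:1411.7346.
2. J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky, A. T. Suresh. Maximum selection and sorting with adversarial comparators. *JMLR*, 2018.
3. N. Ailon, M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008.
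4. T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.
5. A. Borodin, L. J. Guibas, N. A. Lynch, A. C. Yao. Efficient searching using partial ordering. *Information Processing Letters*, 1981.
6. C. L. Canonne, D. Ron, R. A. Servedio. Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 2015. arXiv:1211.2664.
7. D. Chakraborty, S. Chakraborty, G. Kumar. Tight lower bound on equivalence testing in conditional sampling model. *SODA*, 2024. arXiv:2308.11558.
8. S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. *SIAM Journal on Computing*, 2016.
9. S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
10. D. Di Castro, C. Gentile, S. Mannor. Bandits with an edge. arXiv:1109.2296, 2011.
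11. I. Diakonikolas, D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
12. M. Falahatgar, A. Jafarpour, A. Orlitsky, V. Pichapati, A. T. Suresh. Faster algorithms for testing under conditional sampling. *COLT*, 2015.
13. O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.
14. G. Kamath. Tight bounds for equivalence testing with non-adaptive conditional samples. arXiv:2610.11145, 2026.
15. S. Narayanan. On tolerant distribution testing in the conditional sampling model. *SODA*, 2021.
16. Y. Pote, K. S. Meel. On scalable testing of samplers. *NeurIPS*, 2022. arXiv:2306.13958.
17. P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.
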